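# A Short Completeness Proof for On-Line Multi-Robot Trajectory Planning in Valid Infrastructures

Claude

*Autonomous unpublished manuscript*

## Abstract

In the COBRA method of Čáp, Vokřínek and Kleiner, robots receive relocation tasks on-line and plan one at a time around the trajectories already announced. Their main theorem states that in a valid infrastructure every task is carried out without collision. It assumes that the robots start apart on endpoints, destinations are distinct endpoints, the planner is complete and timely, and execution is exact. We prove the theorem under the same assumptions, without auxiliary propositions, by treating the past and planned motion of the whole team as one path and extending that path. The same proof covers time-extended roadmap planners on roadmaps for a valid infrastructure. A short count then shows that, for a fixed discretization and fixed travel-time bounds, planning is quadratic in the number of robots. Extending an old plan is a known device. What we simplify is the verification around it and the analysis of the planning horizon.

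## Introduction

Picture a warehouse in which any idle robot may be sent to a new station at any moment. The robot has to find its way among others that are already moving, and the operator needs to know that it will never be left without a route.

Reactive methods such as ORCA (van den Berg et al. 2011) resolve conflicts locally and can deadlock. Joint planning avoids deadlock, but is NP-hard for disks among polygonal obstacles (Spirakis and Yap 1984). Prioritized planning (Erdmann and Lozano-Pérez 1987) treats one robot at a time, which is cheaper but incomplete in general.

Completeness can be recovered when parked robots never block the way. Čáp et al. (2014) showed this for a revised form of prioritized planning. Čáp, Vokřínek and Kleiner (2015), cited below as CVK, showed it for the on-line method COBRA. In both proofs a robot waits at its start until the others have parked, and then drives around them. CVK justify this motion in one proposition, maintain its preconditions in a second, and pass from plans to execution in a third argument. Two more lemmas bound the planning horizon.

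The shortest related proofs we know concern other algorithms, on graphs. Ma et al. (2017, Property 1) and Ma et al. (2019, Theorem 3) describe the same motion in a few lines, leaving the safety of the wait implicit. The waiting construction is still used by Tang et al. (2026), while Hirayama et al. (2026) argue through separate lemmas on an invariant and on quiescence. Closest to our proof is that of Xu et al. (2022, Theorem 1), which builds on the dummy paths of Liu et al. (2019). There an agent follows its *old* path to the end and continues once the others have stopped. We borrow this device, which is also the standard way to prove recursive feasibility in model predictive control (Mayne et al. 2000).

Our contribution is a shorter proof of the results of CVK. We apply the device to the joint motion of the team, past included. A single concatenation of paths then gives both the success of planning and the safety of execution, and the wait needs no analysis. For the roadmap planner, we replace the time-dependent invariant of CVK by counting how often a running maximum can increase.

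## Problem Statement

An *infrastructure* $(\mathcal W,E)$ consists of an obstacle-free region $\mathcal W\subseteq\mathbb R^2$ and a set $E\subseteq\mathcal W$ of *endpoints*. It is used by $n$ holonomic robots. Robot $i$ is a disk of radius $r_i>0$ with maximum speed $v_i^{\max}>0$ and no acceleration limit. A *relocation task* $s\to g$ asks a robot standing at the endpoint $s$ to move to the endpoint $g$. Tasks arrive on-line, and there may be infinitely many.

### Notation

Write $D(x,r)$ for the closed disk with center $x$ and radius $r$. Put $\operatorname{int}_r X=\{x:D(x,r)\subseteq X\}$ and $\bar r=\max_i r_i$. A configuration $(x_1,\dots,x_n)$ is *free* if

$$D(x_i,r_i)\subseteq\mathcal W\ \text{ for all } i,\qquad |x_i-x_j|\ge r_i+r_j\ \text{ for all } i\ne j.$$

A *schedule* is a continuous motion $\Pi=(\pi_1,\dots,\pi_n)$, defined on $[0,\infty)$, that passes only through free configurations, obeys the speed limits, and is eventually constant with every robot on an endpoint.

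## COBRA – General Scheme

We recall the method of CVK. A token stores one trajectory for each robot, initially the constant one. The final point of a robot's stored trajectory is its *destination*. In particular, the destination of an idle robot is the endpoint on which it stands.

> **Algorithm 1.** Robot $i$ handles the task $s\to g$.
>
> 1. Acquire the token and set the departure time $t=t_{\rm now}+t_{\rm planning}$.
> 2. Ask the planner for a trajectory on $[t,\infty)$ that
>    - (a) starts at $s$ and obeys the speed limit,
>    - (b) eventually stays at $g$, and
>    - (c) keeps the robot inside $\mathcal W$ and collision-free with the other robots' trajectories in the token.
> 3. If none is returned, report failure. Otherwise store it in place of the robot's old trajectory, release the token, and depart at time $t$.

The task *finishes* at the first time, not before $t$, from which the new trajectory stays at $g$. A planner is *complete* if it returns a trajectory satisfying (a)–(c) whenever one exists. CVK ask for the one that finishes earliest, but this matters only for the complexity bound.

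### Theoretical Analysis

The algorithm can fail when a parked robot blocks a corridor. The following definition of CVK excludes this.

**Definition 1.** A path between endpoints $a$ and $b$ is *clear* if it lies in

$$\operatorname{int}_{\bar r}\Big(\mathcal W\setminus\bigcup_{e\in E\setminus\{a,b\}}D(e,\bar r)\Big).$$

The infrastructure is *valid* if any two distinct endpoints are joined by a clear path.

A robot on a clear path thus stays inside $\mathcal W$ and touches no robot standing on a third endpoint. We take paths to have finite length, as CVK tacitly do when they let a robot traverse them. The note at the end shows that this convention excludes no infrastructure.

#### Completeness in Valid Infrastructures

The standing assumptions are those of CVK.

- **(A1)** The robots start on endpoints, in a free configuration.
- **(A2)** A robot receives a task only after finishing its previous one. When the task is handled, its goal is not the destination of another robot.
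- **(A3)** The token is held by one robot at a time, and each request for it is granted. The planner answers within the fixed window $t_{\rm planning}>0$, and trajectories are followed exactly.

Every task takes at least $t_{\rm planning}$, so only finitely many are handled in any bounded period.

**Theorem 2 (CVK).** *Assume (A1)–(A3). If COBRA is run with a complete planner in a valid infrastructure, then every relocation task is carried out and no two robots ever collide.*

*Proof.* Let $\Pi$ be the motion of the team, past and future, if no further task is handled. Initially it is a constant schedule. Whenever $\Pi$ is a schedule, conditions (a)–(c) ask precisely for a new schedule that ends with robot $i$ at $g$ and differs from $\Pi$ only in coordinate $i$ and only after time $t$.

Such a schedule exists. Choose $T\ge t$ from which $\Pi$ is constant, say equal to $(e_1,\dots,e_n)$. *Follow $\Pi$ until $T$, then move robot $i$ alone along a clear path from $e_i$ to $g$* (no move is needed if $e_i=g$). The added configurations are free, because for $j\ne i$ the endpoint $e_j$ differs from $e_i$, as $\Pi(T)$ is free, and from $g$, by (A2).

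So every planning call succeeds, and $\Pi$ remains a schedule. Hence the robots never collide, and robot $i$, whose coordinate is not changed again before its task finishes, reaches $g$. ∎

## COBRA with a Time-extended Roadmap Planner

Let $G=(V,L)$ be a finite graph in $\mathcal W$ whose straight edges have been checked against the static obstacles in advance. Fix a time step $\delta t>0$. For a call by robot $i$ with departure time $t$, the *grid times* are $t,\ t+\delta t,\ t+2\delta t,\dots$, and a *node* is a vertex paired with a grid time. An *arc* either waits at a vertex for one step, or traverses an edge $uw$ at constant speed in $\lceil |u-w|/(v_i^{\max}\delta t)\rceil$ steps.

Among the trajectories that are made of arcs and satisfy (a)–(c), the *time-extended roadmap planner* returns one that finishes earliest. The grids of different calls need not be aligned.

### Valid Infrastructure Roadmap

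**Definition 3.** The graph $G$ is a *roadmap for the valid infrastructure* $(\mathcal W,E)$ if $E\subseteq V$ and from each endpoint to each other endpoint there is a clear path made of edges of $G$.

### Theoretical Analysis

**Theorem 4 (CVK).** *Assume (A1)–(A3). If COBRA is run with the time-extended roadmap planner on a roadmap for a valid infrastructure, then every relocation task is carried out and no two robots ever collide.*

*Proof.* In the proof of Theorem 2, take $T$ to be a grid time and take the clear path in $G$. By (A2), robot $i$ stands still in $\Pi$ from time $t$ on. The exhibited trajectory is therefore made of arcs, and the planner succeeds. ∎

### Complexity

We keep the assumptions of Theorem 4. Number the tasks in the order in which they are handled. Let $t_1\le t_2\le\cdots$ be their departure times and $f_1,f_2,\dots$ their finishing times.

Let $\tau\ge\delta t$ be a time within which any robot, alone and moving along arcs, can get from any endpoint to any other on a clear path. This is the parameter $r$ of CVK in the sense in which their proofs use it. Their displayed formula for $r$ takes unrestricted shortest paths without rounding. That does not bound the travel time, since a parked robot can force an arbitrarily long detour.

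Put $\rho=\tau+\delta t$. In the proof of Theorem 4 for task $k$, we may take for $T$ the first grid time not before $\max(t_k,f_1,\dots,f_{k-1})$. The planner does at least as well as the exhibited trajectory, so

$$f_k\le\max(t_k,f_1,\dots,f_{k-1})+\rho. \tag{1}$$

**Lemma 5.** *Under the assumptions of Theorem 4, $\max(f_1,\dots,f_k)\le t_k+n\rho$ for every $k$.*

*Proof.* Follow the running maximum of the list $t_k,f_1,\dots,f_k$. By (1) and $t_j\le t_k$, each entry $f_j$ raises it by at most $\rho$. Only entries larger than $t_k$ raise it at all. By (A2), each such entry belongs to the last task of its robot among the first $k$, so there are at most $n$ of them. ∎

Let $d$ be the longest duration of an arc. As in CVK, arithmetic operations have unit cost.

**Theorem 6.** *Under the assumptions of Theorem 4, and with $\tau$ as above, the trajectory for one task can be computed in time*

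$$O\big(n^2|V|^2\,\tau d/\delta t^2\big).$$

*If the search uses the quadratic-time form of Dijkstra's algorithm, the time is $O\big(n^2|V|^2\,\tau(d+\tau)/\delta t^2\big)$, which is the bound of CVK.*

*Proof.* For task $k$, put $N=\lceil n\rho/\delta t\rceil=O(n\tau/\delta t)$ and $H=t_k+N\delta t$. By Lemma 5, an optimal answer gives a schedule that is constant from $H$ on. In particular, standing at $g$ after $H$ is collision-free. It therefore suffices to find the earliest node at $g$, no later than $H$, that is reachable by collision-free arcs and whose waiting arcs up to $H$ are collision-free.

There are at most $N|V|^2$ arcs up to time $H$. During one arc, each other trajectory has $O(d/\delta t)$ linear pieces, located by their step index. Each piece is tested against the arc by minimizing a quadratic on an interval. All tests together take $O(N|V|^2\cdot nd/\delta t)$ operations, which is the first bound.

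Arcs point forward in time, so one pass in time order finds the reachable nodes and the required path in $O(N|V|^2)$ further operations. Using Dijkstra's algorithm instead costs $O(N^2|V|^2)$ and gives the second bound. ∎

## Comparative Analysis

The table shows what becomes of each step of CVK, in the numbering of their arXiv version.

| Obligation | CVK | This paper |
|---|---|---|
| Waiting at the start is safe | Proposition 2, first phase, from the task history | Not needed: the old schedule is kept |
| Driving to the goal is safe | Proposition 2, second phase | The only check made |
| The token keeps its properties | Proposition 3, a separate induction | The planner's output is a schedule by its specification |
| Executed motions do not collide | Theorem 4, comparing when two trajectories entered the token | The schedule includes the past |
| The horizon is linear in $n$ | Lemmas 7 and 8, an invariant on the active trajectories | One count (Lemma 5) |

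The first obligation is absent, and has not merely been moved into a definition. The construction in Theorem 2 never uses that robot $i$ is standing at time $t$. It works unchanged for a moving robot that is given a new goal and replans from $\pi_i(t)$. For such a robot, waiting on the spot can be unsafe, for instance when another robot follows it down a corridor. In contrast, the short waiting arguments of Ma et al. (2017; 2019) need this obligation when they are written out in full.

The count in the last row also avoids a gap. CVK bound the time until all robots rest by $r$ times the number of active trajectories. They check this at token updates and infer it for the times in between. That inference needs a further argument, because the number of active trajectories drops between updates. Lemma 5 fixes the reference time once, and it also accounts for the planning window and for rounding.

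One part is not improved. The motion exhibited in Theorem 2 is the one used by Xu et al. (2022) and, for an idle robot, by CVK. We have not found a simpler motion. Compared with the graph-based proofs, the gain for completeness is accordingly a modest one: the single check of that motion now proves the whole continuous, on-line theorem.

## Conclusion

Under the assumptions of CVK, COBRA is complete in a valid infrastructure because a collision-free motion of the team that comes to rest on endpoints can be extended by one more move. On a roadmap for such an infrastructure, each robot has at most one unfinished task, and each unfinished task adds at most $\tau+\delta t$ to the horizon. For fixed $|V|$, $\delta t$, $\tau$ and $d$, this makes planning quadratic in the number of robots.

## Note on Path Length

This note is needed only if Definition 1 is read as allowing continuous paths of infinite length, and in that case the proof of CVK needs it too. We show that a clear path from $a$ to $b$ can be replaced by one of finite length. Here the length of a set means its one-dimensional Hausdorff measure. We use two classical facts.

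1. Two points in different components of a compact plane set are separated by a Jordan curve disjoint from that set (Newman 1951).
2. Any two points of a compact connected set of finite length are joined within it by an arc of finite length (Falconer 1985, Chapter 3).

Let $K$ be the image of the path. Put $Y=\bigcup_{x\in K}D(x,\bar r)$ and $Z=\operatorname{int}_{\bar r}Y$. Then $Z$ is compact and contains $K$, and every path from $a$ to $b$ in $Z$ is clear.

Each point of $\partial Z$ is at distance exactly $\bar r$ from $\partial Y$. Split $\partial Y$ into finitely many pieces of diameter at most $\bar r/2$. The open $\bar r$-neighborhood of each piece is star-shaped about a point of the piece, with a Lipschitz radial function, so its boundary has finite length. These boundaries cover $\partial Z$. Hence the compact set $S=\partial Z\cup([a,b]\cap Z)\subseteq Z$ has finite length.

Suppose that a Jordan curve disjoint from $S$ separates $a$ from $b$. It meets $K$ and misses $\partial Z$, so it lies in $Z$. It also meets the segment $[a,b]$, and therefore meets $S$, a contradiction. By fact 1, $a$ and $b$ lie in one component of $S$, and fact 2 gives the path.
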